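\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tp}{{\scriptscriptstyle\rm T}}
\newcommand{\rd}{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Near-optimal operator-norm reconstruction of a normal precision matrix
from a sample truncated to any known convex region}
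\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ independent observations of a $v$-dimensional normal vector with unknown
mean and covariance matrix, conditioned to lie in a known convex region. We prove that the
inverse covariance matrix can be reconstructed with error $\sqrt{v/N}$, up to powers of
$\log v$, in the operator norm defined by the truncated covariance matrix, as soon as $N$
exceeds $v$ times a power of $\log v$. The bound is uniform over all convex regions and all
normal distributions, however small the probability of the region, and it is minimax optimal
up to the logarithms. If the truncation damps no variance by more than a fixed factor, a
nearly linear number of observations therefore gives the whole eigenvalue spectrum to fixed
relative accuracy. The main step shows that the best unbiased estimator of the $v(v+3)/2$
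natural parameters attains the Cram\'er--Rao bound up to the loss of a nearly linear number
of observations. The results concern sample size; we do not give a polynomial-time algorithm.
\end{abstract}

\section{Introduction}

Normal integrals over balls and ellipsoids have been studied since the work of
Ruben~\cite{ruben} and Tallis~\cite{tallis}. Palombi, Toti and Filippini~\cite{ptf} posed the
associated inverse problem, which asks for a normal covariance matrix given its counterpart
truncated to a convex region, and they solved it numerically for a centered ball. Palombi and
Toti~\cite{pt} then developed a perturbative solution. Their simulations in four dimensions
show that exact reconstruction can greatly amplify the sampling noise of the upper
eigenvalues. They also single out small radius and large dimension as the difficult regimes.
This leaves open how many observations the reconstruction requires in those regimes, where
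the probability of the region is typically exponentially small in the dimension. We study
this question for all convex regions.

Let $K\subset\RR^v$ be a known convex set with non-empty interior. Its boundary is a null
set, so we take $K$ open. We observe independent copies $X_1,\ldots,X_N$ of a vector $X$
distributed as $\cN_v(m,\Sigma)$ conditioned to $K$, with $m$ and $\Sigma\succ0$ unknown, and
we write
\begin{equation}
\Theta=\Sigma^{-1},\qquad \fS=\cov(X),\qquad \ell=\log(ev).
\end{equation}
The Brascamp--Lieb inequality~\cite{bl} gives $\fS\preceq\Sigma$. We call the eigenvalues of
$\Sigma^{-1}\fS$ the \emph{damping factors}. Our main result, Theorem~\ref{th:op}, provides
for $N\ge Cv\ell^{15}\log(v/\delta)$ an estimator $\tilde\Theta$ such that, with probability
at least $1-\delta$,
\begin{equation}
\bigl\|\fS^{1/2}(\tilde\Theta-\Theta)\fS^{1/2}\bigr\|
\le C\sqrt{\frac{v\,\ell^{15}\log(v/\delta)}{N}}\,.
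\label{eq:main}
\end{equation}
Here $\|\cdot\|$ is the operator norm and $C$ is an absolute constant. Apart from the
logarithms, this is the minimax rate for untruncated data, and it cannot be improved for
any $K$. If all damping factors are at least $s$, eq.~\eqref{eq:main} yields every
eigenvalue of $\Sigma$ with relative error $\eta$ from about $v/(s\eta)^2$ observations, again
up to logarithms. The probability of $K$ does not enter. For instance, a standard normal
vector falls in the positive orthant with probability $2^{-v}$, while its damping factors
equal $1-2/\pi$.

The closest earlier guarantee is due to Daskalakis, Gouleakis, Tzamos and
Zampetakis~\cite{dgtz}. For a measurable region whose probability is bounded below, they
estimate $\Sigma$ in Frobenius norm from about $v^2/\eta^2$ observations, in polynomial time.
Later work allows the region to be unknown~\cite{lmz,lssw,vw}. Its sample sizes are also at
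least quadratic in $v$ and depend on the probability of the region. Ref.~\cite{bdnp} needs
fewer observations when $\Theta$ is sparse, and the explicit estimators of ref.~\cite{fgs} are
analyzed in fixed dimension. Compared with ref.~\cite{dgtz}, we require convexity and give up
control of the running time. In exchange, we save almost a factor $v$ in the reconstruction of
the spectrum and remove the condition on the probability of the region.

The difficulty is that there are about $v^2/2$ parameters and only about $v$ observations.
Even a good estimate then describes a distribution which is almost singular with respect to
the true one, so the usual local expansion of the likelihood is unavailable. We work instead
with the best unbiased estimator $\hat\theta_N$ of the natural parameter
$\theta=(\Theta m,\Theta)$. It is a function of the sample mean and the sample covariance
matrix. Theorem~\ref{th:cr} states that
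\begin{equation}
\frac{\cI^{-1}}{N}\preceq\cov(\hat\theta_N)\preceq
\frac{\cI^{-1}}{N-Cv\ell^{14}\log(2N)}
\label{eq:cr}
\end{equation}
whenever the last denominator is positive, with $\cI$ the Fisher information of one
observation. A loss of order $v$ is already present without truncation. We obtain
eq.~\eqref{eq:main} by combining unbiased estimates from independent batches.

The proof of eq.~\eqref{eq:cr} has two ingredients. The first is a recursion which measures
how much one more observation smooths the law of the sufficient statistic. It is related to
the Fisher information inequalities of refs.~\cite{jb,abbn}, but these require summands with a
density, whereas ours lie on a submanifold of dimension $v$. Koehler, Heckett and
Risteski~\cite{khr} earlier connected Poincar\'e inequalities with statistical efficiency, for
score matching. The second ingredient bounds the gradients of all quadratic polynomials at a
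typical point in terms of their variances. It starts from an extension to all log-concave
laws, up to logarithms, of a bound which Palombi and Toti obtained for the Jacobian of the
truncation operator at a fully degenerate spectrum.

Sect.~2 collects the tools. Sect.~3 contains the inequalities for quadratic polynomials. We
prove eq.~\eqref{eq:cr} in sect.~4. In sect.~5 we prove eq.~\eqref{eq:main}, apply it to the
spectrum and give the lower bound. Sect.~6 discusses what remains open. Two technical proofs
are placed in Apps.~A and~B.

\section{Building blocks in isotropic position}

The letters $C,c$ denote positive absolute constants, which may change from line to line. We
write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a
matrix or tensor. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\sd$ for
its standard deviation. A \emph{quadratic} is a polynomial
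\begin{equation}
q(x)=x^\tp Bx+b\cdot x+b_0,\qquad B=B^\tp .
\label{eq:quad}
\end{equation}

A normal law truncated to a convex set is log-concave. An affine change of variables makes it
\emph{isotropic}, that is, centered with identity covariance. Throughout sects.~2 and~3, $X$ is
an arbitrary isotropic log-concave vector in $\RR^v$, with density $f$. We use three known
facts. Klartag's bound on the Cheeger constant~\cite{kls} gives, for locally Lipschitz $F$,
\begin{equation}
\|F(X)-\E F(X)\|_p\le C\sqrt{\ell}\,\bigl\|\,|\nabla F(X)|\,\bigr\|_p,\qquad 1\le p\le2 .
\label{eq:poinc}
\end{equation}
For every quadratic $q$, every non-zero affine function $a$ and every $s>0$,
ref.~\cite{cw} gives
\begin{equation}
\PP\bigl(|q(X)|>s\|q(X)\|_2\bigr)\le Ce^{-c\sqrt s},\qquad
\PP\bigl(|a(X)|\le s\|a(X)\|_2\bigr)\le Cs .
\label{eq:cw}
\end{equation}
In particular $\|q(X)\|_4\le C\|q(X)\|_2$. Finally, Fradelizi's inequality~\cite{frad} states
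that
\begin{equation}
\sup f\le e^vf(0).
\label{eq:frad}
\end{equation}

We need estimates for the third and fourth cumulant tensors,
\begin{equation}
(\kappa_3)_{ijk}=\E X_iX_jX_k,\qquad
(\kappa_4)_{ijkl}=\E X_iX_jX_kX_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}
-\delta_{il}\delta_{jk}.
\end{equation}
An argument of a tensor denotes contraction, and a matrix argument occupies two slots. The
first bound below is standard in stochastic localization~\cite{eldan}.

\begin{prop}\label{pr:cum}
For every unit vector $u$ and every $v\times v$ matrix $A$,
\begin{equation}
|\kappa_3(u,\cdot,\cdot)|\le C\sqrt\ell,\qquad
|\kappa_4(A,\cdot,\cdot)|\le C\ell\,|A|,\qquad
|\kappa_4(u,\cdot,\cdot,\cdot)|\le C\ell .
\end{equation}
\end{prop}
\begin{proof}
The cumulants are symmetric, so it suffices to contract them with symmetric tensors. For
symmetric $A$, eq.~\eqref{eq:poinc} gives
\begin{equation}
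\var(X^\tp AX)\le C\ell\,|A|^2 .
\label{eq:upper}
\end{equation}
The first two bounds follow from the Cauchy--Schwarz inequality and the identities
\[
\kappa_3(u,A)=\cov(u\cdot X,X^\tp AX),\qquad
\kappa_4(A,A')=\cov(X^\tp AX,X^\tp A'X)-2\tr(AA').
\]
For a symmetric $3$-tensor $U$, let
$P(x)=\sum_{ijk}U_{ijk}x_ix_jx_k-3\sum_{ik}U_{iik}x_k$. Then
$\kappa_4(u,U)=\cov(u\cdot X,P(X))$. Moreover $\partial_kP=3(x^\tp U_kx-\tr U_k)$, where
$U_k=U(\cdot,\cdot,e_k)$. Eqs.~\eqref{eq:poinc} and~\eqref{eq:upper} give
$\var P(X)\le C\ell^2|U|^2$, which proves the third bound.
\end{proof}

For $x\in\RR^v$ we define linear maps $\cK_3(x):\RR^v\to\RR^v$ and
$\cK_4(x):\RR^{v\times v}\to\RR^v$ by
\begin{equation}
\cK_3(x)b=\kappa_3(b,x,\cdot),\qquad \cK_4(x)B=\kappa_4(B,x,\cdot).
\end{equation}
Although $|X|$ is of order $\sqrt v$, these maps have only logarithmic norm at $x=X$. The proof
is a special case of the argument of Huang and Tropp~\cite{ht}.

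\begin{prop}\label{pr:matrix}
We have $(\E\|\cK_3(X)\|^4)^{1/4}\le C\ell^2$ and $(\E\|\cK_4(X)\|^4)^{1/4}\le C\ell^{5/2}$.
\end{prop}
\begin{proof}
Write either map as $\sum_kx_kD_k$. By Proposition~\ref{pr:cum}, both $\sum_kD_kD_k^\tp$ and
$\sum_kD_k^\tp D_k$ have norm at most $s^2$, with $s=C\sqrt\ell$ for $\cK_3$ and $s=C\ell$ for
$\cK_4$. The symmetric matrices
$M_k=\left(\begin{smallmatrix}0&D_k\\ D_k^\tp&0\end{smallmatrix}\right)$ have size
$d\le2v^2$ and fulfill $\sum_kM_k^2\preceq s^2I$.

Let $X'$ be an independent copy of $X$. The vector $Y=(X-X')/\sqrt2$ is isotropic, log-concave
and symmetric. By Jensen's inequality it suffices to bound $M=\sum_kY_kM_k$. For odd $p\ge3$ we
have $\E M^p=0$. In an eigenbasis of $M$, with eigenvalues $m_i$,
\[
(\partial_kM^p)_{ij}^2\le p^2\,(m_i^{2p-2}+m_j^{2p-2})\,(M_k)_{ij}^2 .
\]
We apply eq.~\eqref{eq:poinc} to each entry of $M^p$, in a fixed basis, and then H\"older's
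inequality:
\[
\E\tr M^{2p}\le C\ell p^2s^2\,\E\tr M^{2p-2}
\le C\ell p^2s^2d^{1/p}\,(\E\tr M^{2p})^{1-1/p}.
\]
Taking $p$ of order $\ell$ gives $(\E\|M\|^4)^{1/4}\le C\ell^{3/2}s$.
\end{proof}

\section{Properties of quadratics under a log-concave law}

\subsection{A lower bound on the variance}

The Jacobian of the truncation operator is, up to normalization, a covariance matrix of
quadratics. For a ball and a fully degenerate spectrum it has one small eigenvalue. In
isotropic coordinates, the bound on this eigenvalue in sect.~3.1 of ref.~\cite{pt} reads
\begin{equation}
\var(|X|^2)>\frac{4v}{v+4}=\frac{4}{v+4}\,|I|^2 .
\label{eq:ball}
\end{equation}
Equality is approached as the radius tends to zero, when $X$ becomes uniform on the ball. We
show that no quadratic is much more degenerate than this, under any log-concave law. The main
obstacle is cancellation between the positive and negative parts of $B$. The following
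statement controls it.

\begin{prop}\label{pr:H}
Suppose that $X$ is isotropic with density $e^{-V}$ on an open ellipsoid contained in
$\{|x|\le R\}$, where $V$ is smooth on $\RR^v$ and $\nabla^2V\succeq tI$ with $t>0$. There is a
random positive definite matrix $H$, defined jointly with $X$, such that $\tr H\le2R^2$ and
\begin{align}
&\E\tr(BHBH)\ge t\,|B|^2 &&\text{for every symmetric }B,\label{eq:Ha}\\
&\bigl\|\E[H\,\nabla^2h(X)\,H]\bigr\|\le4\sup|h| &&\text{for every bounded smooth }h.
\label{eq:Hb}
\end{align}
\end{prop}

The proof is in App.~A. It takes for $H$ the Hessian of the moment map~\cite{ck,klmm}, and
eq.~\eqref{eq:Ha} refines a computation of Chen and Klartag~\cite{chk} and Letwin~\cite{let}.

\begin{prop}\label{pr:var}
For every isotropic log-concave $X$ and every quadratic $q$ as in eq.~\eqref{eq:quad},
\begin{equation}
|B|\le C\sqrt v\,\ell^4\sd q(X),\qquad |b|\le C\sqrt v\,\ell^{9/2}\sd q(X).
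\end{equation}
\end{prop}
\begin{proof}
Since $|b|=\sd(b\cdot X)\le\sd q(X)+\sd(X^\tp BX)$, the second bound follows from the first and
eq.~\eqref{eq:upper}. We prove the first in three steps.

\medskip\noindent\emph{i) The uniformly log-concave case.}
Assume that Proposition~\ref{pr:H} applies with $R\le Cv$ and $t=c/\ell^2$. Normalize $q$ so that
$|B|=1$ and $\E q(X)=0$, and put $\sigma=\sd q(X)$. We may assume $\sigma\le1$. Then
$|b|\le1+R^2$, so $|\nabla q|\le Cv^2$ on the support of $X$.

Let $\Lambda=t/(8\sqrt v)$. Choose a smooth function $\chi$ with $\chi(s)=s$ on
$[-\Lambda,\Lambda]$, $|\chi|\le2\Lambda$, $|\chi'|\le1$ and $|\chi''|\le C/\Lambda$, and set
$h=\chi\circ q$. By eq.~\eqref{eq:Hb},
\[
\E\tr(BH\,\nabla^2h\,H)\le8\Lambda\sqrt v=t .
\]
Now $\nabla^2h=2\chi'(q)B+\chi''(q)\nabla q\nabla q^\tp$. This equals $2B$ where $|q|\le\Lambda$,
and it differs from $2B$ by at most $Cv^4/\Lambda$ in Hilbert--Schmidt norm on the rest of the
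support. Since $\|H\|\le Cv^2$, eq.~\eqref{eq:Ha} yields
\[
2t\le t+Cv^8\Lambda^{-1}\,\PP(|q(X)|>\Lambda).
\]
Thus $\PP(|q(X)|>\Lambda)\ge ct^2v^{-9}$. Comparison with eq.~\eqref{eq:cw} gives
$\Lambda/\sigma\le C\ell^2$, that is, $\sigma\ge c/(\sqrt v\,\ell^4)$.

\medskip\noindent\emph{ii) Smoothness and bounded support.}
Replace a general $X$ by $\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,Z$, with $Z$ independent and standard
normal, and let $\epsilon\to0$ at the end. We may thus assume that the density is smooth and
positive. Next condition on $|X|<C_0v$. The discarded event has probability at most $C_0^{-2}$,
and $\E(u\cdot X)^4\le C$ for unit $u$. Hence, for a large absolute $C_0$, the new covariance is at
least $I/2$ and the variance of $q$ is at most doubled. On returning to isotropic position,
$|B|$ decreases by at most a factor $2$. We may therefore assume that the law $\nu$ of $X$ has
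density $e^{-V}$ on an ellipsoid contained in $\{|x|\le Cv\}$, with $V$ smooth and convex on
$\RR^v$.

\medskip\noindent\emph{iii) Localization.}
Eldan's stochastic localization~\cite{eldan}, in the form of ref.~\cite{lv}, provides random
probability measures $\nu_t(\rd x)\propto e^{z_t\cdot x-t|x|^2/2}\nu(\rd x)$ with $\nu_0=\nu$ and
$\E\nu_t=\nu$. Their covariance matrices obey
\[
\rd A_t=\sum_k\kappa_3^{t}(\cdot,\cdot,e_k)\,\rd w_t^k-A_t^2\,\rd t,
\]
where $w$ is a Brownian motion and $\kappa_3^t$ is the third cumulant of $\nu_t$. Let $\zeta$ be
the first time at which $\|A_t-I\|=1/2$, and let $M_t$ be the martingale part of $A_t-I$ stopped
at $\zeta$. Before $\zeta$, Proposition~\ref{pr:cum} applied to the isotropic image of $\nu_t$ gives
$\sum_k\kappa_3^t(\cdot,\cdot,e_k)^2\preceq C\ell I$. It\^o's formula then gives, for integers
$p\ge1$,
\[
\frac{\rd}{\rd t}\E\tr M_t^{2p}\le p(2p-1)\,C\ell\;\E\tr M_t^{2p-2},
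\qquad\text{so}\qquad \E\tr M_t^{2p}\le v\,(2p-1)!!\,(C\ell t)^p .
\]
Taking $p$ of order $\ell$, we find $\E\|M_t\|\le C\ell\sqrt t$. The drift accumulated up to time
$\min(t,\zeta)$ has norm at most $9t/4$. Hence $\PP(\zeta>t)\ge1/2$ for $t=c/\ell^2$.

On the event $\zeta>t$, the isotropic image of $\nu_t$ satisfies the assumptions of step~\emph{i)}
with $t/2$ in place of $t$. In its coordinates the quadratic part of $q$ is
$A_t^{1/2}BA_t^{1/2}$, of Hilbert--Schmidt norm at least $|B|/2$. Therefore
$\var_\nu q\ge\E\var_{\nu_t}q\ge c|B|^2/(v\ell^8)$.
\end{proof}

\subsection{Gradients at a typical point}

The quantity which determines our sample size is
\begin{equation}
\beta(x)=\sup\bigl\{|\nabla q(x)|:\ q\text{ is a quadratic and }\var q(X)\le1\bigr\}.
\end{equation}
Proposition~\ref{pr:var} alone bounds $\beta(X)^2$ by about $v^2$. The cumulant estimates remove
one factor $v$.

\begin{prop}\label{pr:beta}
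For every isotropic log-concave $X$ we have $\|\beta(X)\|_4^2\le Cv\ell^{13}$.
\end{prop}
\begin{proof}
Let $\var q(X)\le1$ and put $D=\cov(q(X),XX^\tp)$. For unit vectors $u,u'$ we have
$|u^\tp Du'|\le\|(u\cdot X)(u'\cdot X)\|_2\le C$, so $\|D\|\le C$. By the definition of the
cumulants,
\[
D=2B+\kappa_4(B,\cdot,\cdot)+\kappa_3(b,\cdot,\cdot).
\]
It follows that
\[
\nabla q(x)=2Bx+b=Dx-\cK_4(x)B-\cK_3(x)b+b .
\]
Proposition~\ref{pr:var} now gives a bound which no longer involves $q$:
\[
\beta(x)\le C|x|+C\sqrt v\,\ell^4\,\|\cK_4(x)\|+C\sqrt v\,\ell^{9/2}\bigl(1+\|\cK_3(x)\|\bigr).
\]
We conclude by Proposition~\ref{pr:matrix} and $\E|X|^4\le Cv^2$.
\end{proof}

\section{The unbiased reconstruction}

\subsection{Definition of the estimator}

We return to the truncated normal model. Equip the space of pairs formed by a vector and a
symmetric matrix with its Euclidean inner product, and put
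\begin{equation}
T(x)=\bigl(x,-\tfrac12xx^\tp\bigr),\qquad \theta=(\Theta m,\Theta),\qquad
T_N=\sum_{i=1}^NT(X_i).
\end{equation}
The density of $X$ is proportional to $e^{\langle\theta,T(x)\rangle}$ on $K$, and the Fisher
information is $\cI=\cov T(X)$.

Let $N\ge v+1$. The map $(x_1,\ldots,x_N)\mapsto\sum_iT(x_i)$ is a submersion wherever the $x_i$
affinely span $\RR^v$, and preimages of bounded sets are bounded. The image of Lebesgue measure
on $K^N$ therefore has a locally integrable density $\omega_N$, which depends only on $K$ and $N$.
The density of $T_N$ is
\begin{equation}
p_\theta(z)\propto e^{\langle\theta,z\rangle}\omega_N(z).
\label{eq:ptheta}
\end{equation}
We define
\begin{equation}
\hat\theta_N=-\frac{\nabla\omega_N}{\omega_N}(T_N),
\label{eq:est}
\end{equation}
and denote its matrix component by $\hat\Theta_N$. Formulas of this type are classical for
exponential families~\cite{hudson}. The existence of the weak gradient is part of
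Theorem~\ref{th:cr} below. By eq.~\eqref{eq:ptheta},
\begin{equation}
\hat\theta_N-\theta=-\frac{\nabla p_\theta}{p_\theta}(T_N).
\label{eq:score}
\end{equation}
Thus the error is controlled by the smoothness of the law of $T_N$ at the true parameter, and no
comparison with a fitted distribution is needed.

If parameters are regarded as quadratics modulo constants, eq.~\eqref{eq:est} is equivariant under
affine changes of $x$. In the analysis we may therefore assume that $X$ is isotropic.

\subsection{Adding one observation at a time}

Let $\xi=(\xi_1,\ldots,\xi_d)$, with $d=v(v+3)/2$, be a basis of the quadratics of mean zero which is
orthonormal for the law of $X$. Then $\Xi_n=\sum_{i\le n}\xi(X_i)$ is an invertible affine function of
$T_n$, and $\beta(x)$ is the operator norm of the Jacobian of $\xi$ at $x$. For $y>0$, we say that a
random vector $W\in\RR^d$ has property $\cP(y)$ if
\begin{equation}
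y\,|\E\nabla\phi(W)|^2\le\var\phi(W)\qquad\text{for all }\phi\in C_c^\infty(\RR^d).
\label{eq:P}
\end{equation}
The recursion starts from a crude estimate, proved in App.~B.

\begin{prop}\label{pr:seed}
For $n_0=25(v+1)$, the vector $\Xi_{n_0}$ has property $\cP(y)$ with $y=(2v)^{-C}$.
\end{prop}

\begin{prop}\label{pr:step}
Let $G=C\ell\,\|\beta(X)\|_4^2$, with $C$ sufficiently large. If $W$ is independent of $X$ and has
property $\cP(y)$, then $W+\xi(X)$ has property $\cP(y')$ with
\begin{equation}
y'=y+\frac{y}{y+G}\,.
\label{eq:rec}
\end{equation}
\end{prop}
\begin{proof}
Given $\phi$, define
\[
g(x)=\E\phi(W+\xi(x)),\qquad a(x)=\E\nabla\phi(W+\xi(x)),
\]
and put $\bar a=\E a(X)$ and $r^2=\E|a(X)-\bar a|^2$. Conditioning on $X$ and using $\cP(y)$ gives
\begin{equation}
\var\phi(W+\xi(X))\ge\var g(X)+yr^2+y|\bar a|^2 .
\label{eq:total}
\end{equation}
We compare $g$ with the quadratic $q=\bar a\cdot\xi$, whose variance is $|\bar a|^2$. The chain rule
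gives $|\nabla(g-q)(x)|\le\beta(x)\,|a(x)-\bar a|$. By H\"older's inequality and
eqs.~\eqref{eq:poinc} and~\eqref{eq:cw},
\[
|\cov(g-q,q)|\le C\sqrt\ell\,\bigl\|\beta\,|a-\bar a|\bigr\|_{4/3}\,\|q\|_4
\le\sqrt G\,r\,|\bar a| .
\]
Since $|\bar a|^2=\cov(g,q)-\cov(g-q,q)$, we obtain $|\bar a|\le\sd g(X)+\sqrt G\,r$. The
Cauchy--Schwarz inequality turns this into
\[
|\bar a|^2\le(1+G/y)\bigl(\var g(X)+yr^2\bigr).
\]
Substitution in eq.~\eqref{eq:total} completes the proof.
\end{proof}

While $y$ is smaller than $G$, eq.~\eqref{eq:rec} doubles it within $O(G)$ observations. Once $y$
is much larger than $G$, each observation adds almost one unit. The poor constant in
Proposition~\ref{pr:seed} therefore costs only a logarithm.

\begin{theorem}\label{th:cr}
There is an absolute constant $C$ with the following property. Let $K\subset\RR^v$ be convex with
non-empty interior, put $\Delta_N=Cv\ell^{14}\log(2N)$, and suppose $N>\Delta_N$. Then
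eq.~\eqref{eq:est} defines the uniformly minimum variance unbiased estimator of $\theta$, and for all
$m$ and all $\Sigma\succ0$,
\begin{equation}
\frac{\cI^{-1}}{N}\preceq\cov(\hat\theta_N)\preceq\frac{\cI^{-1}}{N-\Delta_N}\,.
\label{eq:crformal}
\end{equation}
Moreover,
\begin{equation}
\E\Bigl[\bigl(\fS^{1/2}(\hat\Theta_N-\Theta)\fS^{1/2}\bigr)^2\Bigr]
\preceq\frac{Cv\ell^{13}}{N-\Delta_N}\,I .
\label{eq:square}
\end{equation}
\end{theorem}
\begin{proof}
Start from $y_{n_0}=(2v)^{-C}$ and define $y_n$ for $n>n_0$ by eq.~\eqref{eq:rec}. Then $\Xi_n$ has
property $\cP(y_n)$, and $y_n\le n$. The quantity $y+(G+1)\log y$ increases at each step by
\[
\frac{y}{y+G}+(G+1)\log\Bigl(1+\frac1{y+G}\Bigr)\ge\frac{y}{y+G}+\frac{G+1}{y+G+1}\ge1 .
\]
Proposition~\ref{pr:beta} gives $G\le Cv\ell^{14}$. Hence, for a suitable constant in $\Delta_N$,
\[
y_N\ge N-n_0-(G+1)\log(N/y_{n_0})\ge N-\Delta_N .
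\]

By $\cP(y_N)$ and the Riesz representation theorem, there is a square integrable vector function
$\varrho$ such that
\[
\E\nabla\phi(\Xi_N)=-\E[\phi(\Xi_N)\varrho(\Xi_N)]\quad\text{for all }\phi\in C_c^\infty,
\qquad \E[\varrho\varrho^\tp]\preceq I/y_N .
\]
Thus the density of $\Xi_N$ belongs to $W^{1,1}(\RR^d)$ and has logarithmic gradient $\varrho$. In
particular $\E\varrho=0$. By eq.~\eqref{eq:ptheta}, $\omega_N$ is locally in $W^{1,1}$, so
eq.~\eqref{eq:est} is defined almost surely. Eq.~\eqref{eq:score} says that, up to an additive
constant,
\begin{equation}
\langle\hat\theta_N-\theta,T(x)\rangle=-\varrho(\Xi_N)\cdot\xi(x).
\label{eq:errpoly}
\end{equation}
This proves unbiasedness and the upper bound in eq.~\eqref{eq:crformal}, because $\cI$ is the identity
in the basis $\xi$. The lower bound is the Cram\'er--Rao inequality. Minimum variance follows from the
completeness and sufficiency of $T_N$.

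Finally, differentiate eq.~\eqref{eq:errpoly} with respect to $x$ along a unit vector $u$. The
right-hand side then has second moment at most $\beta(x)^2/y_N$. The left-hand side becomes an affine
function of $x$ with gradient $-(\hat\Theta_N-\Theta)u$. We integrate its square over $x$ with respect
to the isotropic law of $X$, and find
\[
\E|(\hat\Theta_N-\Theta)u|^2\le\|\beta(X)\|_2^2/y_N .
\]
By Proposition~\ref{pr:beta}, this is eq.~\eqref{eq:square} in isotropic coordinates.
\end{proof}

For $K=\RR^v$, the matrix $\hat\Theta_N$ is $N-v-2$ times the inverse of the centered scatter matrix.
If $\Sigma=I$, its diagonal entries have variance $2/(N-v-4)$, against the Cram\'er--Rao value $2/N$.
Hence $\Delta_N$ cannot be replaced by a quantity smaller than $v+4$.

\section{Reconstruction of the spectrum vs.\ the minimax bound}

\subsection{The operator norm}

Eq.~\eqref{eq:square} controls the error in each fixed direction. To control all directions at once,
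we use Minsker's estimator of a matrix mean~\cite{minsker}. Let
$\varphi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$, acting on symmetric matrices through their
eigenvalues. Minsker proves that i.i.d.\ symmetric $v\times v$ matrices $Y_1,\ldots,Y_J$ with
$\|\E Y_1^2\|\le\sigma^2$ fulfill, for all $\gamma,s>0$,
\begin{equation}
\PP\Bigl(\Bigl\|\frac1{J\gamma}\sum_{j=1}^J\varphi(\gamma Y_j)-\E Y_1\Bigr\|\ge s\Bigr)
\le2v\exp\bigl(-J\gamma s+J\gamma^2\sigma^2/2\bigr).
\label{eq:minsker}
\end{equation}

\begin{theorem}\label{th:op}
There is an absolute constant $C$ with the following property. Let $K\subset\RR^v$ be convex with
non-empty interior, let $0<\delta\le1/2$, and let $N\ge Cv\ell^{15}\log(v/\delta)$. There is a
symmetric matrix estimator $\tilde\Theta$, depending only on $K$, $\delta$ and the sample, such that for
all $m$ and all $\Sigma\succ0$, with probability at least $1-\delta$,
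\begin{equation}
\bigl\|\fS^{1/2}(\tilde\Theta-\Theta)\fS^{1/2}\bigr\|\le\varepsilon_N
\equiv C\sqrt{\frac{v\,\ell^{15}\log(v/\delta)}{N}}\,.
\label{eq:opformal}
\end{equation}
\end{theorem}
\begin{proof}
Let $n=\lceil C_1v\ell^{15}\rceil$, with $C_1$ a large absolute constant, and form $2J$ disjoint batches of
size $n$, where $J=\lfloor N/(2n)\rfloor$.

The first $J$ batches fix the scale. Say that two positive definite matrices $A,A'$ are within a factor
$r$ if $A/r\preceq A'\preceq rA$. In isotropic coordinates, Rudelson's inequality~\cite{rud} bounds the
expected operator-norm error of the second moment matrix of a batch by $C(v\log^3n/n)^{1/2}$. The batch
mean has expected square norm $v/n$. Hence each batch covariance is within a factor $2$ of $\fS$ with
probability at least $0.9$. Let $\hat\fS$ be the first batch covariance that is within a factor $4$ of
more than half of the $J$ batch covariances, and put $\hat\fS=I$ if there is none. If more than half of
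them are within a factor $2$ of $\fS$, then $\hat\fS$ is within a factor $8$ of $\fS$. By Hoeffding's
inequality, this fails with probability at most $e^{-0.32J}\le\delta/2$. We condition on a value of
$\hat\fS$ within a factor $8$ of $\fS$.

Let $\hat\Theta^{(1)},\ldots,\hat\Theta^{(J)}$ be the unbiased estimates from the other batches. For $C_1$
large we have $\Delta_n\le n/2$, and the right-hand side of eq.~\eqref{eq:square} is at most $I$. Since
$0\preceq\fS^{1/2}\Theta\fS^{1/2}\preceq I$, unbiasedness gives
$\E[(\fS^{1/2}\hat\Theta^{(j)}\fS^{1/2})^2]\preceq2I$. The matrices
$Y_j=\hat\fS^{1/2}\hat\Theta^{(j)}\hat\fS^{1/2}$ therefore fulfill
\[
\E Y_j=\hat\fS^{1/2}\Theta\hat\fS^{1/2},\qquad \|\E Y_j^2\|\le128 .
\]
Define
\[
\tilde\Theta=\hat\fS^{-1/2}\Bigl[\frac1{J\gamma}\sum_{j=1}^J\varphi(\gamma Y_j)\Bigr]\hat\fS^{-1/2},
\qquad \gamma=\sqrt{\frac{\log(4v/\delta)}{64J}}\,.
\]
By eq.~\eqref{eq:minsker}, the bracket is within $128\gamma$ of $\E Y_1$, except with probability
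$\delta/2$. Passing from $\hat\fS$ to $\fS$ costs a factor $8$, and eq.~\eqref{eq:opformal} follows.
\end{proof}

\subsection{The eigenvalues}

Let $\lambda_1\le\ldots\le\lambda_v$ be the eigenvalues of $\Sigma$. Let $\tilde\lambda_k$ be the reciprocal
of the $k$-th largest eigenvalue of $\tilde\Theta$, whenever that eigenvalue is positive.

\begin{corol}\label{co:spec}
On the event in eq.~\eqref{eq:opformal} the following statements hold.
\begin{itemize}
\item[i)] If $\fS\succeq s\Sigma$ and $\varepsilon_N<s$, then $\tilde\Theta\succ0$ and
$|\lambda_k/\tilde\lambda_k-1|\le\varepsilon_N/s$ for all $k$.
\item[ii)] Let $m=0$ and $K=\cB_v(\rho)=\{|x|^2<\rho\}$, with any $\rho>0$, and let
$\mu_1\le\ldots\le\mu_v$ be the eigenvalues of $\fS$. For every $k$ with
$\varepsilon_N\lambda_k/\mu_k<1$,
\begin{equation}
\Bigl|\frac{\lambda_k}{\tilde\lambda_k}-1\Bigr|\le\varepsilon_N\,\frac{\lambda_k}{\mu_k}\,.
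\label{eq:sphere}
\end{equation}
\end{itemize}
\end{corol}
\begin{proof}
Eq.~\eqref{eq:opformal} is equivalent to
\begin{equation}
\Theta-\varepsilon_N\fS^{-1}\preceq\tilde\Theta\preceq\Theta+\varepsilon_N\fS^{-1}.
\label{eq:sandwich}
\end{equation}
Part \emph{i)} follows from $\fS^{-1}\preceq\Theta/s$ and the monotonicity of eigenvalues.

In part \emph{ii)}, the matrices $\Sigma$ and $\fS$ are simultaneously diagonal, with their eigenvalues in
the same order~\cite{ptf}. Weighting a $\chi^2_1$ density by its argument produces a $\chi^2_3$ density.
Hence
\[
\frac{\mu_j}{\lambda_j}=\frac{\PP\bigl(\sum_i\lambda_iZ_i^2+\lambda_j\chi^2_2<\rho\bigr)}
{\PP\bigl(\sum_i\lambda_iZ_i^2<\rho\bigr)}\,,
\]
where the $Z_i$ are standard normal and all variables are independent. Thus $\lambda_j/\mu_j$ is
non-decreasing in $j$. The first $k$ diagonal entries of the left-hand side of eq.~\eqref{eq:sandwich} are
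therefore at least $(1-\varepsilon_N\lambda_k/\mu_k)/\lambda_k$. The $k$-th largest eigenvalue of the
right-hand side is $(1+\varepsilon_N\lambda_k/\mu_k)/\lambda_k$. These two bounds give
eq.~\eqref{eq:sphere}.
\end{proof}

Eq.~\eqref{eq:sphere} puts a limit on the noise amplification discussed in ref.~\cite{pt}. For the
estimator $\tilde\Theta$, the error bound for an eigenvalue is inflated only by the reciprocal of its own
damping factor. Strong damping at the top of the spectrum does not spoil the reconstruction at the bottom.

\subsection{The lower bound}

A standard packing argument shows that a linear sample size is necessary near every parameter.

\begin{prop}\label{pr:lower}
Let $K$ be convex with non-empty interior, let $N\ge v$, and fix $m_0$ and $\Sigma_0\succ0$. Let $\nu_0$ be
the corresponding truncated law and $x_0$ its mean. Consider the truncated normal laws
\[
\nu_D(\rd x)\propto e^{-(x-x_0)^\tp D(x-x_0)/2}\,\nu_0(\rd x),\qquad D=D^\tp,\qquad
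\|\Sigma_0^{1/2}D\Sigma_0^{1/2}\|\le\tfrac12\sqrt{v/N},
\]
for which $\Theta=\Sigma_0^{-1}+D$. For every estimator $\check\Theta$ there is such a $D$ for which, with
probability at least $1/3$,
\begin{equation}
\|\Sigma_0^{1/2}(\check\Theta-\Theta)\Sigma_0^{1/2}\|\ge c\sqrt{v/N}.
\end{equation}
\end{prop}
\begin{proof}
Assume $\Sigma_0=I$ and $x_0=0$, and put $\epsilon=\frac12\sqrt{v/N}\le\frac12$. Let $h_D$ be the relative
entropy of $\nu_D$ with respect to $\nu_0$. The logarithmic Sobolev and Talagrand inequalities hold for
$\nu_0$ with the constants of the standard normal law~\cite{bgl}. Together with
$\int|x|^2\rd\nu_0\le v$, they give
\[
h_D\le\frac{\epsilon^2}{2}\int|x|^2\,\rd\nu_D\le\frac{\epsilon^2}{2}\,(2v+4h_D).
\]
Thus $Nh_D\le2Nv\epsilon^2=v^2/2$. The symmetric matrices form a space of dimension $d'=v(v+1)/2$. Its
operator-norm ball of radius $\epsilon$ contains $16^{d'}$ points at mutual distance at least $\epsilon/16$.
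By Fano's inequality, every rule for identifying one of these points has average error probability at
least $1-(d'+\log2)/(d'\log16)>1/3$.
\end{proof}

Take $m_0\in K$ and $\Sigma_0=aI$ with $a\to0$. The truncation then becomes negligible, uniformly in $D$, so
that $\fS\succeq\Sigma_0/2$ for all these laws when $a$ is small. Consequently, for every $K$, the rate in
eq.~\eqref{eq:opformal} is minimax optimal over all normal distributions, up to the logarithmic factors.

\section{Conclusions}

For a known convex region, the precision matrix can be reconstructed at the untruncated operator-norm rate,
up to logarithms, when the error is measured on the scale of the truncated covariance matrix. The damping
factors convert this into a statement about the spectrum of $\Sigma$. The probability of the region plays no
separate role in the bound. Moreover, unbiased estimation of all natural parameters is nearly efficient with
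far fewer observations than parameters.

Three questions remain open. First, eq.~\eqref{eq:est} involves an integral of high dimension, and we do not
know whether the rate of Theorem~\ref{th:op} can be reached in polynomial time for every convex region.
Second, we have not determined whether exact inversion of the truncation operator at the sample moments
reaches the same rate. Third, we have not optimized the powers of $\ell$, and our bounds are not intended as
practical sample sizes. A dimension-free constant in eq.~\eqref{eq:poinc}, recently obtained by Bizeul,
Klartag and Lehec according to ref.~\cite{maitre}, lowers these powers but does not remove them from our
argument.

\begin{appendices}

\section{The Hessian of the moment map}

Here we prove Proposition~\ref{pr:H}. Under its assumptions there is a smooth convex function $\psi$ on
$\RR^v$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ is a diffeomorphism onto the
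ellipsoid which carries this density to the law of $X$. Furthermore, $\Delta\psi\le2R^2$. We refer to
ref.~\cite{ck} for existence, and to ref.~\cite{klmm} for the regularity and the bound on the Laplacian. Let
$Y$ have density $e^{-\psi}$, and put
\[
X=\nabla\psi(Y),\qquad H=\nabla^2\psi(Y).
\]
Both are bounded, and integration by parts gives $\E H=\E XX^\tp=I$.

Subscripts on functions denote derivatives, $(\psi^{ij})=H^{-1}$, and repeated indices are summed. The
derivatives of $V$ are evaluated at $\nabla\psi$. The change of variables formula reads
\begin{equation}
\log\det H=-\psi+V(\nabla\psi).
\label{eq:MA}
\end{equation}
By one differentiation of eq.~\eqref{eq:MA}, the operator
\[
Lf=\psi^{ij}f_{ij}-V_jf_j=e^{\psi}\,\partial_i\bigl(e^{-\psi}\psi^{ij}f_j\bigr)
\]
has the indicated divergence form. Put $\Gamma(f,g)=\psi^{ij}f_ig_j$ and $\Gamma(f)=\Gamma(f,f)$. Then
$\E[gLf]=-\E\Gamma(f,g)$ if $f$ or $g$ has compact support. A second differentiation gives
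\begin{equation}
LH=-H+Z,\qquad Z=H(\nabla^2V)H+Q,\qquad Q_{ij}=\psi^{ac}\psi^{bd}\psi_{abi}\psi_{cdj}.
\label{eq:LH}
\end{equation}
Both $Q$ and $Z$ are positive semidefinite.

\medskip\noindent\emph{i) Integration by parts.}
The function $\psi$ tends to infinity at infinity, and $L\psi=v-\nabla V(X)\cdot X$ is bounded. Testing
against $(k-\psi)_+$ shows that $\E[\Gamma(\psi);\psi<k]=O(k)$. Let $\chi$ be smooth and non-increasing, equal
to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The cut-offs $\chi_k=\chi(\psi/k)$ have compact support and
increase to $1$, while $\E\Gamma(\chi_k)\to0$ and $\E|L\chi_k|\to0$.

Suppose that $f$ is smooth and bounded and that $Lf$ is bounded below. Then
$\E[\chi_kLf]=\E[fL\chi_k]\to0$, so $Lf$ is integrable and $\E Lf=0$. Applying this conclusion to
$(f-\inf f)^2$ shows that $\E\Gamma(f)<\infty$. The same cut-offs now give
\begin{equation}
\E[gLf]=-\E\Gamma(f,g)\qquad\text{for smooth bounded $g$ with }\E\Gamma(g)<\infty .
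\label{eq:ibp}
\end{equation}
By eq.~\eqref{eq:LH}, all this applies to $f=u^\tp Hu$. In particular $\E Z=\E H=I$.

\medskip\noindent\emph{ii) Proof of eq.~\eqref{eq:Hb}.}
Let $u$ be a unit vector, $f=u^\tp Hu$ and $g=h(\nabla\psi)$. The functions $g$, $\nabla g=H\nabla h$ and
$\Gamma(g)$ are bounded. The chain rule gives
\[
\partial_u^2g=u^\tp H(\nabla^2h)Hu+\Gamma(f,g),
\]
which is integrable. Two ordinary integrations by parts give $\E\partial_u^2g=\E[g((u\cdot X)^2-f)]$. By
eqs.~\eqref{eq:LH} and~\eqref{eq:ibp},
\[
\E\bigl[u^\tp H(\nabla^2h)Hu\bigr]=\E\bigl[g\,\bigl((u\cdot X)^2-2u^\tp Hu+u^\tp Zu\bigr)\bigr].
\]
Each of $(u\cdot X)^2$, $u^\tp Hu$ and $u^\tp Zu$ is non-negative and has mean $1$. The right-hand side is
therefore at most $4\sup|h|$ in absolute value.

\medskip\noindent\emph{iii) Proof of eq.~\eqref{eq:Ha}.}
For $t=0$, the computation leading to eq.~\eqref{eq:slack} is that of refs.~\cite{chk,let}. We keep the
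curvature term and then pass to indefinite matrices. Fix $M\succeq0$ and define
\[
F=\tr(MHMH)=|M^{1/2}HM^{1/2}|^2,\qquad D=\sum_{ij}\Gamma\bigl((M^{1/2}HM^{1/2})_{ij}\bigr).
\]
By eq.~\eqref{eq:LH}, $\frac12LF=-F+\tr(MHMZ)+D$, which is bounded below. Step~\emph{i)} yields
\begin{equation}
\E F=\E\tr(MHMZ)+\E D .
\label{eq:EF}
\end{equation}
At a given point, let $e_i$ be an orthonormal eigenbasis of $H^{1/2}MH^{1/2}$, with eigenvalues $m_i$, and put
$U_{ijk}=\nabla^3\psi(H^{-1/2}e_i,H^{-1/2}e_j,H^{-1/2}e_k)$. Since $U$ is symmetric,
\[
\tr(MHMQ)=\sum_{ijk}m_i^2U_{ijk}^2\ge\sum_{ijk}m_im_jU_{ijk}^2=D .
\]
With $S=\E\tr(MHMH^2)$, eq.~\eqref{eq:EF} and $\nabla^2V\succeq tI$ give $\E F\ge2\E D+tS$.

The Brascamp--Lieb inequality for $e^{-\psi}$ states that $\var f\le\E\Gamma(f)$. Applied to the entries of
$M^{1/2}HM^{1/2}$, it gives $0\le\E F-|M|^2\le\E D$. Hence $\E F\le2|M|^2-tS$. Moreover, $F$ is the
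Hilbert--Schmidt inner product of $HMH^{1/2}$ and $MH^{1/2}$. The Cauchy--Schwarz inequality gives
$(\E F)^2\le S|M|^2$, so $S\ge|M|^2$. Writing $H_0=H-I$, which has mean zero, we arrive at
\begin{equation}
\E\tr(MH_0MH_0)=\E F-|M|^2\le(1-t)\,|M|^2 .
\label{eq:slack}
\end{equation}
Finally, let $B$ be symmetric and take $M=(B^2)^{1/2}$. In an eigenbasis of $B$, with eigenvalues $b_i$,
\[
\tr(BH_0BH_0)=\sum_{ij}b_ib_j(H_0)_{ij}^2\ge-\tr(MH_0MH_0).
\]
Therefore $\E\tr(BHBH)=|B|^2+\E\tr(BH_0BH_0)\ge t|B|^2$. \qed

\section{Initial smoothness of the sufficient statistic}

Here we prove Proposition~\ref{pr:seed}. The vector $X$ is isotropic, with density $f=e^{-V}$ on $K$, where
$V(x)=\frac12x^\tp\Theta x-\Theta m\cdot x+\text{const}$ and $0\preceq\Theta\preceq I$.

\medskip\noindent\emph{i) Distance from the boundary.}
For unit $u$, eq.~\eqref{eq:cw} gives $\E(u\cdot X)_+=\frac12\E|u\cdot X|\ge c$. Hence $K$ contains a closed
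centered ball of radius $r_0\in(0,1]$, an absolute constant. Evaluating eq.~\eqref{eq:frad} on this ball gives
$|\Theta m|\le Cv$, so $|\nabla V(x)|\le|x|+Cv$.

Let $\chi(x)=\min\{1,\operatorname{dist}(x,K^{\rm c})\}$, which is $1$-Lipschitz. For $0<s<1$, convexity gives
$\chi\ge r_0s$ on $(1-s)K$. By log-concavity and eq.~\eqref{eq:frad},
\begin{equation}
\PP\bigl(X\in(1-s)K\bigr)=(1-s)^v\int_Kf((1-s)x)\,\rd x\ge(1-s)^ve^{-vs}\ge1-2vs .
\label{eq:boundary}
\end{equation}

\medskip\noindent\emph{ii) A weighted moment matrix.}
Put $z_i=(1,X_i)\in\RR^{v+1}$ and $W=\sum_{i\le n_0}\chi(X_i)z_iz_i^\tp$. Split the observations into $25$ groups
of size $v+1$. Within a group, let $d_i$ be the distance of $z_i$ from the span of the other vectors. Given those
vectors, $d_i$ is the absolute value of an affine function of $X_i$ with $L^2$ norm $1$. Thus
$\PP(d_i\le s)\le Cs$ by eq.~\eqref{eq:cw}. The inverse of the matrix with columns $z_i$ has square
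Hilbert--Schmidt norm $\sum_id_i^{-2}$.

Together with eq.~\eqref{eq:boundary}, this shows that the contribution of one group to $W$ is at least
$r_0s^3I/(v+1)$, except with probability $Cv^2s$. The groups are independent, so
\[
\PP\bigl(\|W^{-1}\|>(v+1)/(r_0s^3)\bigr)\le(Cv^2s)^{25},\qquad 0<s<1 .
\]
Since $25>3\cdot8$, it follows that $\E\|W^{-1}\|^8\le(2v)^C$.

\medskip\noindent\emph{iii) A prescribed displacement.}
Fix a unit vector $e\in\RR^d$. Translating $\Xi_{n_0}$ by $e$ amounts to translating
$(\sum_iX_i,\sum_iX_iX_i^\tp)$ by
\[
a=\cov(e\cdot\xi(X),X),\qquad A=\cov(e\cdot\xi(X),XX^\tp).
\]
As in the proof of Proposition~\ref{pr:beta}, $|a|\le1$ and $\|A\|\le C$. Let $P$ be the $v\times(v+1)$ matrix
$(a,\frac12A)$. For $\epsilon>0$, define a vector field on the sample space by
\[
F_i=\chi(x_i)\,P\,(W+\epsilon I)^{-1}z_i,\qquad i=1,\ldots,n_0 .
\]
It is locally Lipschitz, and $F_i$ vanishes for $x_i\notin K$. Moreover,
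$\sum_iF_iz_i^\tp=P(W+\epsilon I)^{-1}W$ converges boundedly and almost surely to $P$ as $\epsilon\to0$. The
derivative of $(\sum_ix_i,\sum_ix_ix_i^\tp)$ along the field therefore converges to $(a,A)$.

For $\phi\in C_c^\infty(\RR^d)$, the function $\phi(\Xi_{n_0})$ has compact support as a function of the sample.
Integration by parts produces no boundary term and gives
\begin{equation}
\E\sum_iF_i\cdot\nabla_{x_i}[\phi(\Xi_{n_0})]
=-\E\Bigl[\phi(\Xi_{n_0})\sum_i\bigl(\dv_{x_i}F_i-\nabla V(X_i)\cdot F_i\bigr)\Bigr].
\label{eq:seedibp}
\end{equation}
The derivative of $W$ with respect to a coordinate of $x_i$ has norm at most $3|z_i|^2$. Hence, uniformly in
$\epsilon$,
\[
|\dv_{x_i}F_i-\nabla V(X_i)\cdot F_i|\le Cv\,(1+\|W^{-1}\|)^2\,|z_i|^3 .
\]
By step~\emph{ii)} and $\E|z_i|^{12}\le Cv^6$, the sum on the right-hand side of eq.~\eqref{eq:seedibp} has $L^2$
norm at most $(2v)^C$. Letting $\epsilon\to0$, we obtain
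\[
|\E\,\partial_e\phi(\Xi_{n_0})|\le(2v)^C\,\|\phi(\Xi_{n_0})\|_2 .
\]
Apply this bound to $\phi-(\E\phi)\,\eta(\cdot/k)$, where $\eta\in C_c^\infty$ equals $1$ near the origin, and let
$k\to\infty$. This replaces the $L^2$ norm by the standard deviation. Since $e$ was arbitrary,
eq.~\eqref{eq:P} follows. \qed

\end{appendices}

\begin{thebibliography}{99}\small

\bibitem{ruben} H.~Ruben, Probability content of regions under spherical normal distributions, IV,
\emph{Ann. Math. Statist.} 33 (1962).

\bibitem{tallis} G.~M.~Tallis, Elliptical and radial truncation in normal populations,
\emph{Ann. Math. Statist.} 34 (1963).

\bibitem{ptf} F.~Palombi, S.~Toti and R.~Filippini, Numerical reconstruction of the covariance matrix of a
spherically truncated multinormal distribution, arXiv:1202.1838.

\bibitem{pt} F.~Palombi and S.~Toti, A perturbative approach to the reconstruction of the eigenvalue spectrum of
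a normal covariance matrix from a spherically truncated counterpart, arXiv:1207.1256.

\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler
theorems, \emph{J. Funct. Anal.} 22 (1976).

\bibitem{dgtz} C.~Daskalakis, T.~Gouleakis, C.~Tzamos and M.~Zampetakis, Efficient statistics, in high
dimensions, from truncated samples, FOCS 2018, arXiv:1809.03986.

\bibitem{lmz} J.~H.~Lee, A.~Mehrotra and M.~Zampetakis, Efficient statistics with unknown truncation, polynomial
time algorithms, beyond Gaussians, FOCS 2024, arXiv:2410.01656.

\bibitem{lssw} H.~Liu, D.~N.~Sridharan, D.~Steurer and M.~Wiedmer, Fast algorithms for learning a Gaussian under
halfspace truncation with optimal sample complexity, arXiv:2606.27298.

\bibitem{vw} A.~V\'ari-Kakas and M.~Wiedmer, A general approach to polynomial-time truncated learning via
low-degree moments, arXiv:2612.08812.

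\bibitem{bdnp} A.~Bhattacharyya, R.~Desai, S.~G.~Nagarajan and I.~Panageas, Efficient statistics for sparse
graphical models from truncated samples, arXiv:2006.09735.

\bibitem{fgs} A.~Fischer, R.~E.~Gaunt and Y.~Swan, Stein's method of moments for truncated multivariate
distributions, \emph{Electron. J. Stat.} 19 (2025).

\bibitem{jb} O.~Johnson and A.~Barron, Fisher information inequalities and the central limit theorem,
\emph{Probab. Theory Related Fields} 129 (2004).

\bibitem{abbn} S.~Artstein, K.~Ball, F.~Barthe and A.~Naor, On the rate of convergence in the entropic central
limit theorem, \emph{Probab. Theory Related Fields} 129 (2004).

\bibitem{khr} F.~Koehler, A.~Heckett and A.~Risteski, Statistical efficiency of score matching: the view from
isoperimetry, ICLR 2023.

\bibitem{kls} B.~Klartag, Logarithmic bounds for isoperimetry and slices of convex sets,
\emph{Ars Inven. Anal.} (2023).

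\bibitem{cw} A.~Carbery and J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex
bodies in $\RR^n$, \emph{Math. Res. Lett.} 8 (2001).

\bibitem{frad} M.~Fradelizi, Sections of convex bodies through their centroid, \emph{Arch. Math.} 69 (1997).

\bibitem{eldan} R.~Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme,
\emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{ht} D.~Huang and J.~A.~Tropp, From Poincar\'e inequalities to nonlinear matrix concentration,
\emph{Bernoulli} 27 (2021).

\bibitem{ck} D.~Cordero-Erausquin and B.~Klartag, Moment measures, \emph{J. Funct. Anal.} 268 (2015).

\bibitem{klmm} B.~Klartag, Logarithmically-concave moment measures I, in \emph{Geometric Aspects of Functional
Analysis}, Lecture Notes in Math. 2116, Springer (2014).

\bibitem{chk} Y.~Chen and B.~Klartag, Digesting the proof of the sharp thin-shell inequality, preprint (2026).

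\bibitem{let} B.~Letwin, The KLS constant is $O(\log^{1/4}n)$, preprint (2026).

\bibitem{lv} Y.~T.~Lee and S.~S.~Vempala, Eldan's stochastic localization and the KLS conjecture: isoperimetry,
concentration and mixing, \emph{Ann. of Math.} 199 (2024).

\bibitem{hudson} H.~M.~Hudson, A natural identity for exponential families with applications in multiparameter
estimation, \emph{Ann. Statist.} 6 (1978).

\bibitem{minsker} S.~Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries,
\emph{Ann. Statist.} 46 (2018).

\bibitem{rud} M.~Rudelson, Random vectors in the isotropic position, \emph{J. Funct. Anal.} 164 (1999).

\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators},
Springer (2014).

\bibitem{maitre} T.~Maitre, Improved bounds for the entropic central limit theorem in the log-concave case,
arXiv:2610.31493.

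\end{thebibliography}

\end{document}
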